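# A short proof that non-Markovian noise in many-body simulators can be learned efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montañà-López, Elben, Choi and Trivedi showed that a local $N$-qubit Hamiltonian, together with the first $M$ derivatives of the memory kernels of its Gaussian environment, can be learned from a number of samples logarithmic in $N$. We give a short and elementary proof. One layer of random single-qubit Clifford gates, applied halfway through the evolution, isolates each kernel directly, so no tomography is needed. One estimate on the Dyson series then controls both the polynomial fit and the propagation of errors, so no Lieb–Robinson bound is needed. The proof also improves the dependence on $M$ from $e^{O(M^2\log M)}$ to $e^{O(M\log M)}$. Separately, we show that the logarithmic factors in the precision cannot be removed.

## I. Introduction

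Noise in a quantum simulator can be correlated in time, and a Lindbladian does not describe such correlations. If the environment is stationary and Gaussian, they are encoded in its two-point functions, the memory kernels. One would like to learn these kernels by operating on the simulator's qubits alone.

For Hamiltonians and Lindbladians, the standard method reads the parameters off the first time derivative of local observables [2, 3]. This derivative is estimated by a polynomial fit, justified by a Lieb–Robinson bound [3] or by counting nested commutators [4, 5]. With dissipation, each observable generally mixes several parameters, which must then be separated [5].

Montañà-López, Elben, Choi and Trivedi [1] extended this method to memory kernels. Their proof has three substantial parts.

1. The kernels are separated by local tomography. This involves three cases for an intermediate gate, regions enlarged to resolve conflicting Pauli pairs, and a graph colouring.
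2. Higher Dyson orders are subtracted recursively. The errors are bounded through a cluster expansion and explicit nested integrals.
3. The polynomial fit rests on a non-Markovian Lieb–Robinson bound [6] and on robust regression.

In this paper we prove their theorem with three short lemmas. Reweighting a random intermediate gate forces the system through a prescribed Pauli string at the halfway time. Each half of the evolution then selects one term of the Hamiltonian, so the leading signal contains exactly one kernel. Everything else follows from one bound on the Dyson series at short times. The only quantitative results we import are Hoeffding's inequality and two classical inequalities for polynomials.

Several of the ideas come from earlier work. The intermediate gate and the order-by-order recovery are from Ref. [1]. Selecting a bath correlation by combining control operations on a sensor spin is due to Wu et al. [7], building on Wang et al. [8]. Our estimator is a many-qubit version of that idea, with the weights used in classical shadows of states, channels and gate sets [9–11]. Commutator counting with Chebyshev interpolation appears in Refs. [4, 5], and the revised version of Ref. [1] bounds moments of nested commutators for static classical noise. Our treatment of unbounded bath operators is a simple relative of the contraction arguments of Ref. [6].

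Section II defines the model and Section III states the results. Section IV constructs the estimator and Section V completes the proof. Appendix A proves the lower bound, which the main proof does not use.

## II. Describing non-Markovian noise

### A. Model

The $N$ qubits and their environment evolve under

$$
H(t)=\sum_a P_a\otimes B_a(t),\qquad B_a(t)=\lambda_a+A_a(t). \tag{1}
$$

The $P_a$ are known, distinct, non-identity Pauli strings, the $\lambda_a$ are real, and the $A_a(t)$ are Hermitian environment operators. A term that acts only on the system has $A_a=0$.

In every run the environment starts in the same state $\gamma$, uncorrelated with the qubits. We write $\langle X\rangle=\mathrm{Tr}(\gamma X)$. The $A_a$ have mean zero, and the memory kernels are defined by $K_{ab}(t-s)=\langle A_a(t)A_b(s)\rangle$. They satisfy $K_{ab}(-t)=\overline{K_{ba}(t)}$. Gaussianity means that Wick's rule holds: for $B_i=B_{a_i}(t_i)$,

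$$
\langle B_1\cdots B_n\rangle=\sum_{\pi}\ \prod_{(i<j)\in\pi}K_{a_ia_j}(t_i-t_j)\prod_{i\text{ unpaired}}\lambda_{a_i}, \tag{2}
$$

where $\pi$ runs over the partial pairings of $\{1,\dots,n\}$.

Call $a$ and $b$ *neighbours* if the supports of $P_a$ and $P_b$ meet, or if $K_{ab}$ is not known to vanish. We assume the following, with known constants $k,D,\Gamma\ge1$.

- **(A1)** Each $P_a$ acts on at most $k$ qubits.
- **(A2)** Each index has at most $D$ neighbours, itself included.
- **(A3)** $|\lambda_a|\le\Gamma$, and $|K_{ab}^{(j)}(t)|\le j!\,\Gamma^{j+2}$ for all $j\ge0$ and $0\le t\le1/\Gamma$.

Derivatives at zero are taken from the right, so sums of damped exponentials are included. Implied constants depend only on $k,D,\Gamma$.

The locality and sparsity assumptions of Ref. [1] imply (A1) and (A2). Assumption (A3) makes explicit the regularity used in the appendices of Ref. [1], where the kernels are analytic at zero and the parameters are of order one. By Cauchy's estimates, analytic kernels satisfy it for some $\Gamma$. Appendix A shows that some uniform control of the higher derivatives is necessary. We need neither a lattice nor the finite-memory condition of Ref. [1].

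### B. The learning problem

Given $M\ge0$ and $\epsilon,\delta\in(0,1/2)$, the task is to estimate every $\lambda_a$ and every $K_{ab}^{(m)}(0)$ with $0\le m\le M$. All errors must be less than $\epsilon$ with probability at least $1-\delta$. A *sample* is one run of preparation, evolution and measurement.

We rescale time so that $\Gamma=1$. This replaces $\epsilon$ by $\epsilon\,\Gamma^{-M-2}$, which does not change the form of the bound (5) below. All times will lie in $[0,1]$.

We record two consequences of Wick's rule. Let $\Omega$ be a vector purifying $\gamma$. The sum in Eq. (2) has at most $\sum_j\binom n{2j}n^j\le(2\sqrt n)^n$ terms, each of modulus at most one. Applying this to $2n$ factors gives

$$
\|B_1\cdots B_n\Omega\|\le(3\sqrt n)^n. \tag{3}
$$

Exchanging two adjacent factors in Eq. (2) affects only the pairings that join them. Hence, on the span of the vectors $B_1\cdots B_n\Omega$,

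$$
[B_a(t),B_b(s)]=2i\,\mathrm{Im}\,K_{ab}(t-s). \tag{4}
$$

By Eq. (3), for every finite $N$ the Dyson series of the propagator $U(t,s)$ converges absolutely on these vectors, even with finitely many extra factors $B$ inserted. This justifies the operator identities below term by term.

## III. Results

The main theorem of Ref. [1] is its Proposition 1. We prove it in the following form.

**Proposition 1.** *Assume (A1)–(A3), and put $\ell=M+2+\log(1/\epsilon)$. The learning problem can be solved with*

$$
N_S=\frac{\ell^{\,O(M+1)}}{\epsilon^2}\,\log\frac N\delta \tag{5}
$$

*samples. Each run uses a product state, an evolution of duration $O(1)$, one layer of single-qubit Clifford gates, and single-qubit Pauli measurements. The classical postprocessing takes time $O(N\cdot N_S)$.*

Since $\ell\le(M+2)(1+\log(1/\epsilon))$, this gives

$$
N_S=\widetilde O\big(e^{O(M\log M)}\,\epsilon^{-2}\log(N/\delta)\big),
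$$

where $\widetilde O$ hides a power of $\log(1/\epsilon)$ that depends on $M$. The bound in Ref. [1] has $e^{O(M^2\log M)}$ in place of $e^{O(M\log M)}$.

The first version of Ref. [1] prints its bound with $O$, while the revision of December 2026 has $\widetilde O$. We do not prove the form without logarithms, because it is false.

**Proposition 2.** *Fix $M\ge0$ and $T>0$. Consider two qubits with $H(t)=\alpha_1(t)\sigma_1^z+\alpha_2(t)\sigma_2^z$. Here $\alpha$ is classical stationary Gaussian noise with $|K_{ab}^{(j)}(t)|\le1$ for all $j,t$, and $\int_{\mathbb R}|K_{ab}|\le4\pi$.*

*Let each run of a possibly adaptive protocol prepare a product state, evolve for time at most $T$ with any number of single-qubit gates, and end with single-qubit Pauli measurements. Suppose that in every such model the protocol estimates $K_{12}^{(M)}(0)$ to error less than $\epsilon$, with probability at least $2/3$. Then, for small $\epsilon$,*

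$$
N_S\ge\frac{c_{M,T}}{\epsilon^2}\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{2M+2},\qquad c_{M,T}>0.
$$

Thus the power of the logarithm must grow linearly with $M$, as it does in Eq. (5).

## IV. Measurement strategy

### A. The experiment

One experiment serves for all parameters. A run of duration $t$ has three steps, and all random choices are uniform and independent.

1. Prepare each qubit in a random one of the six Pauli eigenstates. Call the product state $\psi$.
2. Evolve until time $t/2$, apply a layer $W$ of random single-qubit Clifford gates, and evolve until time $t$.
3. Measure each qubit in a random Pauli basis. Call the observed product state $\phi$.

Write $\mathrm{tr}=2^{-N}\mathrm{Tr}_S$ for the normalized trace over the qubits, and $|P|$ for the weight of a Pauli string. Take Pauli strings $P_I,P,Q,P_O$, where $P$ and $Q$ have the same support and $P_I,P_O$ may carry phases. From the record of a run, compute

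$$
Y(P_I,P,Q,P_O)=3^{|P_I|+|P|+|P_O|}\,\langle\psi|P_I|\psi\rangle\ \mathrm{tr}(QWPW^\dagger)\ \langle\phi|P_O|\phi\rangle. \tag{6}
$$

Its mean follows from three identities. If $X$ is a system–environment operator and $\rho$ is the state being measured, then

$$
\begin{aligned}
\mathbb E_\psi\big[3^{|P_I|}\langle\psi|P_I|\psi\rangle\,|\psi\rangle\langle\psi|\big]&=2^{-N}P_I,\\
\mathbb E_W\big[3^{|P|}\,\mathrm{tr}(QWPW^\dagger)\,WXW^\dagger\big]&=Q\otimes\mathrm{tr}(PX),\\
\mathbb E_\phi\big[3^{|P_O|}\langle\phi|P_O|\phi\rangle\big]&=\mathrm{Tr}(P_O\rho).
\end{aligned}
$$

By linearity and independence, it suffices to check these on one qubit. The first and third hold because a given basis is chosen with probability $1/3$. For the second, a random Clifford gate acts on $\sigma^x,\sigma^y,\sigma^z$ as a random rotation $r$ of the cube. Its entries satisfy $\mathbb E\,r_{\mu\nu}=0$ and $\mathbb E\,r_{\mu\nu}r_{\mu'\nu'}=\delta_{\mu\mu'}\delta_{\nu\nu'}/3$.

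With $U_1=U(t/2,0)$ and $U_2=U(t,t/2)$, the identities give

$$
\mathbb E\,Y=\mathrm{Tr}\,\Phi_2(\Phi_1(\gamma)), \tag{7}
$$

where $\Phi_1$ and $\Phi_2$ act on environment operators:

$$
\Phi_1(X)=\mathrm{tr}\big[P\,U_1(P_I\otimes X)U_1^\dagger\big],\qquad
\Phi_2(X)=\mathrm{tr}\big[P_O\,U_2(Q\otimes X)U_2^\dagger\big].
$$

### B. Isolating one parameter

Fix neighbours $a,b$, possibly equal. Pick a qubit $i$ in the support of $P_a$ and a qubit $j$ in the support of $P_b$, again possibly equal. Choose Pauli strings $Q,P^+,P^-$, each with support exactly $\{i,j\}$, such that

$$
QP_a=-P_aQ,\qquad P^\pm P_b=\pm P_bP^\pm .
$$

These exist. Changing a string's letter at $i$, from that of $P_a$ to another non-identity letter, reverses its commutation with $P_a$. The same holds for $P_b$ at $j$.

Define the *signals*

$$
G_a(t)=i\,\mathbb E\,Y(Q,Q,Q,QP_a),\qquad
G_{ab}(t)=-\frac14\sum_\pm\mathbb E\,Y(P_bP^\pm,P^\pm,Q,QP_a),
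$$

where $G_a$ uses the $Q$ chosen for the pair $(a,a)$. There are $O(N)$ signals. In each of them $|P|\le2$ and $|P_I|,|P_O|\le k+1$, so $|Y|\le3^{2k+4}$. Let $G^{[n]}$ denote the term of order $n$ in $H$ in the Dyson series of a signal $G$.

**Lemma 1.** *We have $G_a^{[0]}=G_{ab}^{[0]}=G_{ab}^{[1]}=0$, and*

$$
G_a^{[1]}(t)=\lambda_at,\qquad
G_{ab}^{[2]}(t)=\int_{t/2}^t\!ds\int_0^{t/2}\!ds'\,\big(\lambda_a\lambda_b+K_{ab}(s-s')\big). \tag{8}
$$

*Proof.* Take $P=P^\pm$, $P_I=P_bP^\pm$ and $P_O=QP_a$. Both $\Phi_1$ and $\Phi_2$ vanish at order zero, because $P_b$ and $P_a$ are traceless. Orthogonality of Pauli strings gives, for every index $c$,

$$
\mathrm{tr}(PP_cP_I)=\delta_{bc},\quad \mathrm{tr}(PP_IP_c)=\pm\delta_{bc},\quad
\mathrm{tr}(P_OP_cQ)=\delta_{ac},\quad \mathrm{tr}(P_OQP_c)=-\delta_{ac}.
$$

The first-order terms are therefore

$$
\Phi_1^{[1]}(X)=-i\int_0^{t/2}\!\big(B_b(s')X\mp XB_b(s')\big)\,ds',\qquad
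\Phi_2^{[1]}(X)=-i\int_{t/2}^{t}\!\big(B_a(s)X+XB_a(s)\big)\,ds.
$$

By Eq. (7), $\mathbb E\,Y$ starts at second order, with

$$
-2\int_{t/2}^t\!ds\int_0^{t/2}\!ds'\,\big(\langle B_a(s)B_b(s')\rangle\mp\langle B_b(s')B_a(s)\rangle\big).
$$

Summing over the two signs proves the claims for $G_{ab}$.

For $G_a$, the map $\Phi_2$ is as above and $\Phi_1^{[0]}(\gamma)=\gamma$. So the leading term is $i\,\mathrm{Tr}\,\Phi_2^{[1]}(\gamma)=\lambda_at$. ∎

## V. Sample complexity analysis

### A. Polynomial approximation of the signals

Put $\kappa_{ab}^{(j)}=K_{ab}^{(j)}(0)/j!$, so that $|\kappa_{ab}^{(j)}|\le1$. For a signal $G$, let $g_{w,n}$ be the coefficient of $t^w$ in the Taylor series of $G^{[n]}$, and let $g_w=\sum_{n=1}^wg_{w,n}$.

**Lemma 2.** *There is a constant $C=C(k,D)\ge1$ such that every signal has the following properties.*

*(i) For $1\le n\le w$, the number $g_{w,n}$ is given by a known polynomial of degree at most $n$. Its variables are the $\lambda$'s, the $\kappa^{(j)}$'s with $j\le w-n$, and their conjugates. The moduli of its coefficients sum to at most $\binom wn(C\sqrt n)^n$, and it can be computed in time $(w+1)^{O(w)}$.*

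*(ii) For $d\ge1$ and $0\le t\le1$,*

$$
\Big|G(t)-\sum_{w<d}g_wt^w\Big|\le(C\sqrt d\,t)^d .
$$

*Proof.* First absorb $W$ into the Hamiltonian. Let $\tilde H(s)$ equal $H(s)$ before time $t/2$ and $W^\dagger H(s)W$ afterwards, and let $\tilde U(s)$ be its propagator from time zero. Put $\tilde P_O=W^\dagger P_OW$. Conjugation by $W$ maps each Pauli string to a signed Pauli string with the same support.

By Eq. (6), $G(t)$ is a linear combination of the quantities

$$
\langle\Psi|\tilde U(t)^\dagger\tilde P_O\tilde U(t)|\Psi\rangle,\qquad\Psi=\psi\otimes\Omega,
$$

with known weights of total modulus at most $3^{k+3}$. Let $Z_n=i^n[\tilde H(s_n),\dots[\tilde H(s_1),\tilde P_O]\dots]$, and let $\Delta_n$ be the simplex $t>s_1>\dots>s_n>0$. Integrating the Heisenberg equation $d$ times gives

$$
\tilde U(t)^\dagger\tilde P_O\tilde U(t)=\sum_{n<d}\int_{\Delta_n}Z_n+\int_{\Delta_d}\tilde U(s_d)^\dagger Z_d\,\tilde U(s_d). \tag{9}
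$$

*Counting terms.* Expand $Z_n$ over index sequences $a_1,\dots,a_n$. By Eq. (4), terms of $\tilde H$ with non-neighbouring indices commute. Also, $\tilde P_O$ acts within the supports of $P_a$ and $P_b$, where $b=a$ for the signal $G_a$. So a sequence contributes only if each $a_j$ is a neighbour of one of $a,b,a_1,\dots,a_{j-1}$.

This leaves at most $\prod_{j=1}^n(j+1)D\le(2D)^nn!$ sequences. Each gives $2^n$ terms of the form

$$
(\text{phase})\times(\text{Pauli string})\otimes(\text{product of $n$ operators }B).
$$

Since $\Delta_n$ has volume $t^n/n!$, these terms have total weight at most $(4Dt)^n$.

*The remainder in Eq. (9).* We need a version of Eq. (3) in the evolved state. For $B=B_c(s')$, Duhamel's formula gives

$$
[B,\tilde U(s)]=-i\int_0^s\tilde U(s,u)\,[B,\tilde H(u)]\,\tilde U(u)\,du,
$$

where $\tilde U(s,u)$ propagates from $u$ to $s$. By Eq. (4), $[B,\tilde H(u)]$ acts only on the qubits and has norm at most $2D$. In particular, it commutes with every other $B$.

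Iterating, a $j$-fold commutator of $B$'s with $\tilde U(s)$ is an integral over $[0,s]^j$ of a product of unitaries and $j$ such insertions. Its norm is at most $(2D)^j$. Now move each factor of $B_1\cdots B_d$ to the right of $\tilde U(s)$, using $BX=XB+[B,X]$, and apply Eq. (3):

$$
\|B_1\cdots B_d\,\tilde U(s)\Psi\|\le\sum_{j=0}^d\binom dj(2D)^j(3\sqrt d)^{d-j}\le(5D\sqrt d)^d .
$$

The remainder thus contributes at most $(C_0\sqrt d\,t)^d$ to $G(t)$, where $C_0=20\cdot3^{k+3}D^2$.

*The terms of order $n\ge1$.* Substitute $s_j=tu_j$ and apply Wick's rule. This writes $G^{[n]}(t)/t^n$ as a weighted sum and integral of products

$$
F(t)=\prod\lambda\ \prod K(tv),\qquad v\in[0,1].
$$

Each product has at most $n$ factors, each $K$ is a kernel or its conjugate, and each $v$ is a difference of two of the $u_j$. The weights are known and independent of $t$. Their total modulus is at most

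$$
3^{k+3}(4D)^n(2\sqrt n)^n\le(C_0\sqrt n)^n .
$$

By the product rule, $F^{(r)}(t)/r!$ is a sum of at most $\binom{r+n}n$ products of $\lambda$'s and factors $v^jK^{(j)}(tv)/j!$ with $j\le r$. By (A3), each such product has modulus at most one.

Taking $r=w-n$ and $t=0$ gives the polynomial in (i) and the bound on its coefficients. To compute it, enumerate the $(w+1)^{O(w)}$ terms above. Each coefficient is an average over $\psi$ and $W$ on $O(n)$ qubits of integrals of an explicit polynomial of degree at most $w$. The domains of integration are the $n+1$ pieces into which the gate time $u=1/2$ cuts the simplex, each a product of two simplices. This takes time $(w+1)^{O(w)}$.

Taking $r=d-n$, Taylor's theorem shows that truncating $G^{[n]}$ below degree $d$ costs at most $\binom dn(C_0\sqrt n)^nt^d$. Adding the remainder of Eq. (9) as the term $n=d$, the total error is at most

$$
\sum_{n=1}^d\binom dn(C_0\sqrt d)^n\,t^d\le(1+C_0\sqrt d)^d\,t^d .
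$$

This proves the lemma with $C=C_0+1$. ∎

### B. Recovering the parameters

By Lemma 1, the signal $G_a$ has $g_1=\lambda_a$. For the signal $G_{ab}$, expanding Eq. (8) gives

$$
g_{m+2}=c_m\kappa_{ab}^{(m)}+\frac{\delta_{m0}}4\lambda_a\lambda_b+\sum_{n=3}^{m+2}g_{m+2,n}, \tag{10}
$$

where

$$
c_m=\int_{1/2}^1\!du\int_0^{1/2}\!dv\,(u-v)^m=\frac{1-2^{-m-1}}{(m+1)(m+2)} .
$$

By Lemma 2(i), the sum in Eq. (10) involves only the $\lambda$'s and the $\kappa^{(j)}$ with $j<m$. We can therefore solve for the parameters in increasing order of $m$.

**Lemma 3.** *Put $q=2C(M+2)^2$ and $L=4q^4$. Suppose that $g_1,\dots,g_{M+2}$ are known to within $\eta$ for every signal. Then one can compute every $\lambda_a$ to within $\eta$, and every $\kappa_{ab}^{(m)}$ with $m\le M$ to within $L^{m+1}\eta$.*

*Proof.* Read off the $\lambda_a$, then solve Eq. (10) for $m=0,\dots,M$ using the earlier estimates. Project each estimate onto the closed unit disc as soon as it is computed. This cannot increase its error.

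Suppose that all variables lie in the unit disc and each changes by at most $\zeta$. Then a monomial of degree at most $n$ changes by at most $n\zeta$. By Lemma 2(i), $g_{m+2,n}$ changes by at most

$$
n\binom{m+2}n(C\sqrt n)^n\zeta\le q^n\zeta .
$$

For $n\ge3$, this polynomial involves only the $\lambda$'s and the $\kappa^{(j)}$ with $j\le m+2-n$. By induction we may take $\zeta=L^{m+3-n}\eta$. Since $1/c_m\le q$ and $q/L\le1/2$, the error in $\kappa_{ab}^{(m)}$ is at most

$$
q\Big(2+\sum_{n\ge3}q^nL^{m+3-n}\Big)\eta\le q\,(2+2q^3L^m)\,\eta\le L^{m+1}\eta .\qquad∎
$$

### C. Proof of Proposition 1

We use two classical facts about a polynomial $p$ of degree less than $d$ on an interval $[0,\tau]$ [12].

- If $|p|\le1$ at the Chebyshev nodes $t_j=\frac\tau2\big(1+\cos\frac{(2j-1)\pi}{2d}\big)$, $j=1,\dots,d$, then $|p|\le2d$ on $[0,\tau]$.
- Markov's inequality holds: $\max|p'|\le(2d^2/\tau)\max|p|$.

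Both extend to complex coefficients by considering $\mathrm{Re}(e^{i\theta}p)$.

By Lemma 3, it suffices to estimate $g_1,\dots,g_{M+2}$ to within $\eta=\epsilon/(2\,M!\,L^{M+1})$. Take an integer $d>\ell$, to be fixed shortly, and put $\tau=1/(2C\sqrt d)$. By Lemma 2(ii), each signal is within $2^{-d}$ of $\sum_{w<d}g_wt^w$ on $[0,\tau]$.

Estimate each signal to within $\xi$ at the $d$ nodes, and let $\sum_{w<d}\hat g_wt^w$ interpolate the estimates. Apply the two facts to the difference of these polynomials. For $w\le M+2$ they give

$$
|\hat g_w-g_w|\le\Lambda\,(\xi+2^{-d}),\qquad \Lambda=2d\,(2d^2/\tau)^{M+2}.
$$

Since $\log(\Lambda/\eta)=O(\ell\log d)$, some $d=O(\ell\log\ell)$ satisfies $2^{-d}\le\eta/(2\Lambda)$. With this $d$, it is enough to take

$$
\xi=\frac{\eta}{2\Lambda}=\epsilon\,\ell^{-O(M+1)} .
$$

Each run gives a bounded unbiased estimate of all $O(N)$ signals at once. By Hoeffding's inequality, the mean of $n$ independent real variables bounded by $R$ deviates from its expectation by more than $x$ with probability at most $2e^{-nx^2/(2R^2)}$. Apply this to real and imaginary parts and take a union bound. Then $O(\xi^{-2}\log(Nd/\delta))$ runs per node achieve accuracy $\xi$ for all signals and nodes, with probability at least $1-\delta$. Multiplying by $d$ gives Eq. (5).

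Every run lasts at most $\tau\le1$. Each value of $Y$ takes $O(1)$ operations, so the sample means cost $O(N\cdot N_S)$. Interpolation and Eq. (10) cost $\ell^{O(M+1)}$ per signal, which is within the same bound. ∎

## VI. Conclusion and outlook

The theorem of Ref. [1] follows from the identity (8) and one estimate on the Dyson series. Two variants need only small changes to the argument.

First, the dependence of the sample count on $k$ can be removed. Fix the preparation and measurement bases to match $P_I$ and $P_O$, keeping the input signs random. The factors $3^{|P_I|}$ and $3^{|P_O|}$ then drop out of Eq. (6), so $|Y|\le9$ and $C$ depends only on $D$. Estimators on disjoint sets of qubits can share runs, and a greedy colouring as in Refs. [1, 2] needs $O(D^2)$ settings.

Second, the real parts of the kernels need not be sparse, because Eq. (4) involves only their imaginary parts. One may define neighbours through overlapping supports and $\mathrm{Im}\,K_{ab}$ alone, and estimate $G_{ab}$ for all pairs. Equation (5) is unchanged, and the postprocessing becomes $O(N^2N_S)$. This covers the ensemble Hamiltonians of Ref. [1], although with a gate layer that Ref. [1] does not need for that model.

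Propositions 1 and 2 determine the power of $\log(1/\epsilon)$ up to a constant factor. We have not determined its exact value.

## Appendix A: The logarithmic factors are necessary

We prove Proposition 2 by hiding a narrow peak in the cross-correlation $K_{12}$. The weakness of local measurements exploited here is analogous to the one Tsang found for thermal light [13]. In this appendix, implied constants may depend on $M$ and $T$.

### 1. A family of models

Let $h(t)=\sum_jh_je^{i\nu_jt}$ be a real trigonometric polynomial with $|\nu_j|\le1/2$ and $\sum_j|h_j|\le1$. Let

$$
f(t)=\Big(\frac{\sin(t/4)}{t/4}\Big)^2 .
$$

This function has integral $4\pi$ and is the Fourier transform of a probability density on $[-1/2,1/2]$. For $\theta\in[0,1]$, set

$$
K_{11}(t)=K_{22}(t)=f(t)\sum_j|h_j|e^{i\nu_jt},\qquad K_{12}(t)=K_{21}(-t)=\theta f(t)h(t).
$$

These kernels are real. They define a stationary Gaussian process, because $f$ is positive definite and each matrix

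$$
\begin{pmatrix}|h_j|&\theta h_j\\ \theta\bar h_j&|h_j|\end{pmatrix}
$$

is positive semidefinite. Each kernel is bounded in modulus by $f$. Each is also the Fourier transform of a measure on $[-1,1]$ of total variation at most one, so all its derivatives are bounded by one. The models therefore satisfy the hypotheses of Proposition 2.

### 2. The information in one run

Put $I=\int_{-T}^T|h|$. Fix the settings of a run with a pure initial state, and fix one of its four outcomes. Given the noise, the qubits evolve independently. The outcome therefore has probability

$$
p_\theta=\mathbb E_\theta[F_1(\alpha_1)F_2(\alpha_2)],
$$

where each $F_i$ is the squared modulus of a single-qubit amplitude. The marginal laws of $\alpha_1$ and $\alpha_2$ do not depend on $\theta$, and $p_0=\mathbb E F_1\,\mathbb E F_2$.

We use the Gaussian interpolation formula [14]. For a centred Gaussian vector whose covariance $\Sigma$ is affine in $\theta$, and a smooth function $J$ with bounded first and second derivatives,

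$$
\partial_\theta\,\mathbb EJ=\frac12\sum_{r,s}(\partial_\theta\Sigma_{rs})\,\mathbb E\,\partial_r\partial_sJ .
$$

Apply this with the noise held constant on time cells of length $\tau$. The derivative of an amplitude with respect to the value on one cell has modulus at most $\tau$, so $|\partial_rF_i|\le2\tau\sqrt{F_i}$. Letting $\tau\to0$ and using Cauchy–Schwarz,

$$
|p_1-p_0|\le4\iint_{[0,T]^2}|h(s-s')|\,ds\,ds'\ \sup_\theta\mathbb E_\theta\sqrt{F_1F_2}\le4TI\sqrt{p_0}.
$$

The relative entropy between the outcome distributions at $\theta=1$ and $\theta=0$ is thus at most

$$
\sum_{\text{outcomes}}\frac{(p_1-p_0)^2}{p_0}\le64T^2I^2 .
$$

Convexity extends this to mixed states and random settings. By the chain rule, $N_S$ adaptive runs have relative entropy at most $64T^2I^2N_S$.

If $|(fh)^{(M)}(0)|\ge2\epsilon$, the protocol distinguishes $\theta=0$ from $\theta=1$ with probability at least $2/3$. By Pinsker's inequality this requires relative entropy at least $2/9$. Hence

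$$
N_S\ge\frac1{288\,T^2I^2}. \tag{A.1}
$$

### 3. Choice of the cross-correlation

For odd $n$, let $\mathcal T_n(x)=\pm\sin(n\arcsin x)$ be the Chebyshev polynomial. It satisfies $\mathcal T_n(x)=\pm nx+O(x^3)$ as $x\to0$, and $|\mathcal T_n(x)|\le\min(1,n|x|)$ on $[-1,1]$. By its three-term recurrence, the moduli of its coefficients sum to at most $3^n$.

Put $\omega=1/(2(M+2)n)$, with $n$ large enough that $\omega T\le1$. Define

$$
x(t)=\frac{\sin\omega t}{\omega T},\qquad
h(t)=\mu\,\frac{\mathcal T_n(x(t))^{M+2}}{(n\,x(t))^2},\qquad
\mu=\frac{2\epsilon}{M!}\Big(\frac Tn\Big)^M .
$$

This is a real trigonometric polynomial with frequencies at most $1/2$ in modulus, and

$$
\sum_j|h_j|\le\mu\Big(\frac3{\omega T}\Big)^{(M+2)n}=\epsilon\,n^{O(n)} .
$$

For small $\epsilon$, the right side is at most one for some odd $n$ of order $\log(1/\epsilon)/\log\log(1/\epsilon)$.

Near zero, $h(t)=\pm\mu(nt/T)^M+O(t^{M+2})$. Since $f(0)=1$, this gives $|(fh)^{(M)}(0)|=2\epsilon$.

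On $[-T,T]$ we have $|t|/(2T)\le|x(t)|\le1$, so

$$
I\le\mu\int_{\mathbb R}\min\Big(1,\frac{4T^2}{n^2t^2}\Big)dt=\frac{8\mu T}n=O\big(\epsilon\,n^{-M-1}\big).
$$

Substituting into Eq. (A.1) proves Proposition 2. ∎

*Remark.* The same argument shows that it would not suffice to impose (A3) only for $j\le M$. For $M\ge1$, take $h(t)=2\epsilon\sin^M(nt)/(M!\,n^M)$ and drop the restriction on frequencies, which Eq. (A.1) does not use. For small fixed $\epsilon$, the kernels are entire, are bounded by $f$, and have derivatives up to order $M$ bounded by one. Yet $|(fh)^{(M)}(0)|=2\epsilon$ while $I\to0$ as $n\to\infty$. No finite number of samples works for that larger class.
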